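# RIGIDITY OF BOUNDED-MEMORY RULES IN STOCHASTIC ALIGNED MULTI-OBJECTIVE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Several multi-objective gradient rules are known to fail on particular noisy examples. Delaying their weights is a known repair when the objectives share a minimizer. We prove converse results for whole classes of rules.

First, take any fixed map from the current minibatch losses and gradients to an update, in dimension at least two, subject to polynomial growth and a mild nondegeneracy condition. Either it reads the data only through one fixed weighted sum of the gradients, or, for almost every Gaussian noise covariance, there are aligned strongly convex quadratics on which it converges to the optimum with probability zero. For rules that read losses, the counterexample may need an arbitrarily small error in the supplied optimal values. In contrast, sign, clipped and normalized SGD on a fixed sum converge on all these problems.

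Second, take normalized weights computed from a fixed number of fixed-size batches, with more parameters than objectives and bounded unbiased noise that may depend on the iterate. Such a rule converges on all aligned smooth strongly convex problems only if its mean update is that of a delayed rule. Without alignment, it always approaches the Pareto set only if its mean update is that of constant weights. Delayed and constant weights do have these respective guarantees.

## 1 INTRODUCTION

Multi-task training needs a rule for turning several gradients into one update. Fixed scalarization adds them with constant weights. MGDA, PCGrad, CAGrad and Nash-MTL recompute the combination from the gradients themselves (Désidéri, 2012; Yu et al., 2020; Liu et al., 2021; Navon et al., 2022). These rules were derived for exact gradients and are run on minibatches.

Aligned multi-objective optimization (AMOO) provides the simplest test of such a rule (Efroni et al., 2025). The objectives have a common minimizer, so there is no trade-off to negotiate. Anonymous (2026) shows that Polyak weight selection can miss this minimizer when the weights come from the update batch. Their method, DUNAMOO, obtains guarantees by applying the weights one iteration later. This leaves open whether the failure is special to that rule and that noise, and whether delay is one repair among many.

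There is reason to expect some same-batch rules to work. The four rules above are odd functions of the gradients. Under symmetric noise, their mean update at a common minimizer is therefore exactly zero. Large-batch noise is nearly Gaussian, and for a single objective, odd nonlinearities such as clipping tolerate symmetric noise (Jakovetić et al., 2023).

> *Which ways of combining noisy gradients always find the optimum, and do adaptive weights have to be delayed?*

We show that this expectation is false. Noise turns adaptive scalar weights into matrix-valued effective weights, and these can make the common minimizer unstable even though the update there has no bias.

The proof addresses three questions. Which effective weights are stable for all Hessians? Which rules have such weights for a nonnegligible set of noise covariances? Do the random iterates actually leave an unstable optimum? Section 5.2 treats them in turn.

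**Contributions.**

- **Rigidity of same-batch rules.** Under Assumptions 1–2, a rule that does not first form a fixed weighted sum fails on some aligned quadratics for almost every Gaussian covariance (Theorem 1). Rules that read losses may need an arbitrarily small optimal-value error. With more parameters than objectives, the four rules above fail at every batch size (Corollary 1).
- **Necessity of delay.** With more parameters than objectives, a normalized weighting rule with bounded memory either has the mean update of a delayed rule or fails on an aligned problem with bounded, iterate-dependent noise (Theorem 2).
- **Necessity of alignment.** In the same setting, arbitrarily small misalignment defeats every rule whose mean update differs from that of constant weights (Theorem 3).

## 2 RELATED WORK

**Aligned optimization.** Efroni et al. (2025) and Kretzu et al. (2025) analyze adaptive weights under exact feedback. The closest work is Anonymous (2026), whose Proposition B.1 exhibits a step-independent bias for one same-batch rule and whose Theorem 1 analyzes its delayed version. Delay was used earlier for adaptive step sizes by Li & Orabona (2019).

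**Stochastic multi-objective optimization.** Liu & Vicente (2024) identify the bias of stochastic MGDA. Zhou et al. (2022) and Fernando et al. (2023) give failure examples for specific rules. The remedies in these papers, and in Chen et al. (2024), use growing batches or slowly updated state. Theorem 3 shows that a fixed window cannot replace these devices for adaptive normalized weights. Kurin et al. (2022) and Xin et al. (2022) find empirically that fixed scalarization is hard to beat.

**General aggregation rules.** Hu et al. (2026) give sufficient conditions for a broad family of aggregators to converge with exact gradients. Boudou et al. (2026) prove that only positively affine aggregation always preserves monotonicity of the gradient operator. Convergence is a different property: Proposition 1 gives non-affine rules that converge on every Gaussian problem considered here.

**Tools.** We use the Gaussian differentiation identity of Price (1958). Our escape lemma adapts the nonconvergence arguments of Pemantle (1990) and Brandière & Duflo (1996). Hoeffding (1977) shows that symmetric unbiased estimators of zero under moment constraints have a leave-one-out form. Theorem 2 obtains such a form with scalar, normalized coefficients, using the rare-outlier device of Bahadur & Savage (1956). To our knowledge, the rigidity argument in Lemma A.3 is new.

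## 3 PRELIMINARIES

**Notation.** There are $m\ge2$ objectives on $\mathbb R^n$. Weights in the simplex $\Delta_m$ are called *normalized*. Put $V=\mathbb R^{n\times m}$ and $J(x)=[\nabla f_1(x),\dots,\nabla f_m(x)]\in V$. The history before batch $k$ is $\mathcal F_k$, and $\mathbb E_k=\mathbb E[\cdot\mid\mathcal F_k]$. Constants $c,C>0$ may change between lines.

### 3.1 OBJECTIVES, FEEDBACK AND FAILURE

All objectives are smooth and strongly convex. Their Pareto set is
$$\mathcal P=\{x: J(x)w=0\text{ for some }w\in\Delta_m\}.$$
They are *aligned* if they share a minimizer $x_\star$, in which case $\mathcal P=\{x_\star\}$.

An *observation* is a pair $Y=(\ell,G)\in\mathcal Y=\mathbb R^m\times V$. The vector $\ell$ holds sampled losses minus the supplied optimal values. The columns $g_i$ of $G$ are sampled gradients. The exact observation is
$$y(x)=\big((f_i(x)-\min f_i)_{i=1}^m,\ J(x)\big).$$
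A *bounded unbiased oracle* returns observations whose law depends only on $x$, whose mean is $y(x)$, and whose distance from $y(x)$ is uniformly bounded.

A deterministic step schedule is *admissible* if it is positive and nonincreasing, with $\sum_k\eta_k=\infty$ and $\sum_k\eta_k^2<\infty$.

**Definition 1 (Failure).** A rule *fails* on a problem if there is $r>0$ such that, for every initial point and every admissible schedule,
$$\limsup_{k\to\infty}\operatorname{dist}(x_k,\mathcal P)\ge r\qquad\text{almost surely}.$$

### 3.2 GAUSSIAN PROBLEMS

A *Gaussian problem* has Hessians $H_i\succ0$, an offset $b\in\mathbb R^m$, and a covariance $\Sigma\succ0$ on $\mathcal Y$. Each iteration draws a fresh $\xi=(\xi_0,[\xi_1,\dots,\xi_m])\sim\mathcal N(0,\Sigma)$ and observes the values and gradients of
$$\ell_i(x;\xi)=b_i+\tfrac12x^\top H_ix+\xi_{0,i}+\langle\xi_i,x\rangle. \tag{1}$$
The population objectives are aligned at $x_\star=0$. The offset $b$ is the error in the supplied optimal values.

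## 4 SAME-BATCH AND DELAYED RULES

**Same-batch rules.** A same-batch rule is a map $\Phi:\mathcal Y\to\mathbb R^n$, used as
$$x_{k+1}=x_k-\eta_k\Phi(Y_k). \tag{2}$$
It need not be continuous, and it need not return a linear combination of the gradients.

**Assumption 1 (Growth).** The map $\Phi$ is Borel, and $\|\Phi(Y)\|$ is bounded by a polynomial in $\|Y\|$.

Define the smoothed rule and its derivative in the gradient argument by
$$F(y,\Sigma)=\mathbb E\,\Phi(y+\xi),\qquad U(\Sigma)[G]=D_GF(0,\Sigma)[G]=\sum_{i=1}^mA_i(\Sigma)g_i. \tag{3}$$
The $n\times n$ matrices $A_i(\Sigma)$ are the *effective weights*.

**Assumption 2 (Nondegeneracy).** For at least one $\Sigma\succ0$, the map $U(\Sigma):V\to\mathbb R^n$ is onto.

Assumption 2 holds whenever the rule follows the common gradient as the gradients come into agreement (Lemma A.5). This covers every rule with normalized weights, and also PCGrad, CAGrad and Nash-MTL.

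**Weighting rules with memory.** Fix a batch size $N\ge1$ and a memory $L\ge0$, and put $M=N(L+1)$. A *weighting rule* is a Borel map $W:\mathcal Y^M\to\Delta_m$. At iteration $k$ it reads the individual observations in batches $k,k-1,\dots,k-L$, returns $w_k$, and updates
$$x_{k+1}=x_k-\eta_k\bar G_kw_k. \tag{4}$$
Here $\bar G_k$ averages the $N$ fresh i.i.d. gradient matrices at $x_k$. The initial window is arbitrary. The rule is *delayed* if $w_k$ does not read batch $k$.

For a finitely supported law $P$ on $\mathcal Y$, let $J(P)$ be its mean gradient matrix. The rule's *mean update* is
$$D(P)=\mathbb E\Big[\Big(\frac1N\sum_{s\le N}G_s\Big)W(Y_1,\dots,Y_M)\Big],\qquad Y_s\overset{\text{i.i.d.}}{\sim}P. \tag{5}$$

## 5 CONVERGENCE ANALYSIS

### 5.1 MAIN RIGIDITY THEOREM

**Theorem 1 (Rigidity under Gaussian noise).** *Let $n,m\ge2$, and let $\Phi$ satisfy Assumptions 1–2. At least one of the following holds.*

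*(i) There are $w\in\Delta_m$ and an odd map $\phi$ such that $\Phi(\ell,G)=\phi(Gw)$ almost everywhere.*

*(ii) For Lebesgue-almost every $\Sigma\succ0$ and every $\varepsilon>0$, there are an offset with $\|b\|<\varepsilon$ and a nonempty open set of Hessians $(H_1,\dots,H_m)$ for which the rule fails on the Gaussian problem (1).*

*In (ii), one may take $b=0$ if $\Phi$ ignores the losses or is not almost everywhere odd.*

Alternative (i) cannot be narrowed to linear rules.

**Proposition 1 (Nonlinearity after scalarization).** *Let $\psi:\mathbb R^n\to\mathbb R$ be even and convex, with unique minimizer $0$. Let $\phi$ be a Borel selection of $\partial\psi$ with at most linear growth. For every $w\in\Delta_m$, the rule $\phi(Gw)$ converges almost surely to $x_\star$ on every Gaussian problem, with any admissible steps.*

This includes ordinary, clipped, normalized and sign SGD. The obstruction in Theorem 1 thus comes from how the objectives are combined.

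**Corollary 1 (Adaptive same-batch weights).** *Let $n>m$, and let $\Phi(\ell,G)=G\,W(\ell,G)$ satisfy Assumptions 1–2, with $W(\ell,G)\in\mathbb R^m$. Unless $W$ is almost everywhere a scalar multiple of one fixed vector, alternative (ii) holds.*

*If such a rule also ignores losses and is positively homogeneous, the same Hessians give failure at every batch size. With covariance $\Sigma/N$,*
$$\limsup_k\|x_k-x_\star\|\ge r/\sqrt N\qquad\text{almost surely},$$
*where $r>0$ does not depend on $N$.*

Both parts apply to MGDA, PCGrad, CAGrad with a positive radius, and Nash-MTL. Independent internal randomness, such as PCGrad's projection order, is allowed when the growth bound is uniform. Apply the results to the averaged rule, since the randomness only increases the update covariance.

**What the theorem asserts.** The Hessians depend on the rule and on $\Sigma$. They may be ill-conditioned, and $r$ may be small. The theorem makes no claim about a prescribed null set of covariances, such as those with exactly independent tasks. The offset is needed by the proof: weights proportional to $\ell_i^2$ give an odd rule with scalar effective weights when $b=0$.

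### 5.2 PROOF SKETCH

If the mean update at the optimum vanishes for all offsets and covariances, the rule is odd and ignores the losses. Otherwise it fails by bias. The unbiased case takes three steps.

**1. Stability forces scalar weights.** Near the optimum, the mean update is $\sum_iA_iH_ix$ to first order. The vectors $H_ix$ can be chosen freely in the open halfspace with normal $x$. If their images under the $A_i$ can sum to $-x$, the optimum is unstable. A separation argument shows that this is avoidable only if $A_i=w_iA$ for a common matrix $A$ and some $w\in\Delta_m$ (Lemma A.2).

**2. Scalar weights cannot depend on the noise.** The vector $w$ might still vary with $\Sigma$. However, a derivative of $U$ in $\Sigma$ is a third derivative of $F$ in $G$, and third derivatives are symmetric. This symmetry has two consequences:

- The direction of $w$ is unchanged as long as the covariance of the combined noise $\sum_iw_i\xi_i$ is unchanged.
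- Adding independent noise that cancels in this combination leaves all of $U$ unchanged.

If two ordered covariances had different weight directions, these two moves would reach a common covariance with contradictory values of $U$. Hence $w$ is constant, and the rule is a function of $Gw$ (Lemma A.3).

**3. The iterates leave an unstable optimum.** We measure the distance to the center-stable manifold. Its drift is nonnegative up to second-order errors. After time $K$, its fluctuations have size $(\sum_{k\ge K}\eta_k^2)^{1/2}$, which dominates those errors. The chance of escape is therefore bounded below at every late time (Lemma A.4).

### 5.3 NECESSITY OF DELAY

Memory allows adaptive weights that converge. For general noise, the next theorem identifies their mean updates.

**Theorem 2 (Rules with bounded memory).** *Let $n>m$, and let $W$ be a weighting rule with any fixed $N$ and $L$. At least one of the following holds.*

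*(i) There is a symmetric Borel map $\widetilde W:\mathcal Y^{M-1}\to\Delta_m$ such that, for every finitely supported $P$,*
$$D(P)=J(P)\,\mathbb E_P\widetilde W(Y_1,\dots,Y_{M-1}). \tag{6}$$

*(ii) The rule fails on $f_1=\dots=f_m=\frac12\|x\|^2$ for some bounded unbiased oracle.*

*Conversely, every delayed rule converges almost surely to $x_\star$ on every aligned problem, for every bounded unbiased oracle and all admissible steps.*

Equation (6) is the mean update of the delayed rule that evaluates $\widetilde W$ on earlier observations. For $N=L=1$ and $n\ge2m$, the proof gives more. Whenever the $2m$ observed gradients are linearly independent, $W(Y_1,Y_2)=\widetilde W(Y_2)$, so the weight itself ignores the current batch.

### 5.4 CONFLICTING OBJECTIVES

**Theorem 3 (Delay needs alignment).** *Let $n>m$, let $W$ be a weighting rule with any fixed $N$ and $L$, and let $\varepsilon>0$. At least one of the following holds.*

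*(i) There is $w\in\Delta_m$ with $D(P)=J(P)w$ for every finitely supported $P$.*

*(ii) The rule fails for some bounded unbiased oracle on quadratics whose minimizers are within $\varepsilon$ of each other and whose common Hessian has condition number at most two.*

*Conversely, constant weights converge almost surely to a point of $\mathcal P$ on every problem, for every bounded unbiased oracle and all admissible steps.*

Theorems 2–3 use exact optimal values. Their counterexample oracles contain rare large observations, have iterate-dependent laws, and are not required to arise from differentiating a sample loss. DUNAMOO's selector changes with the step size, but Theorem 3(ii) holds for it as well (Appendix B.3).

## 6 A WORKED EXAMPLE

Let $n=m=2$ and
$$H_1=\begin{pmatrix}5&-3\\-3&2\end{pmatrix},\qquad H_2=\begin{pmatrix}2&-3\\-3&5\end{pmatrix}.$$
Give the gradient coordinates independent Gaussian errors, with standard deviations $(4,1)$ for $g_1$ and $(1,4)$ for $g_2$. By Proposition 1, the rule $\operatorname{sign}(g_1+g_2)$ converges almost surely.

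Now use $\operatorname{sign}(g_1)+\operatorname{sign}(g_2)$. Put $u=(1,1)$ and $e(t)=\mathbb E\operatorname{sign}(t+Z)$, where $Z$ is standard normal. Since $H_1u=(2,-1)$ and $H_2u=(-1,2)$, the mean update direction at $tu$ is
$$\big(e(t/2)-e(t)\big)u.$$
It vanishes at the optimum, but the mean step points away from the optimum at every other point of the diagonal. The linearization has eigenvalue $-e'(0)/2<0$, so Lemma A.4 shows that the rule fails.

## 7 CONCLUSION

Within the classes studied here, noise leaves few ways to combine gradients reliably. A same-batch rule must form a fixed weighted sum first, even for Gaussian noise. Normalized weights with bounded memory must behave on average like delayed weights, and without alignment they must behave like constant weights.

These are worst-case statements about asymptotic convergence, and they do not rank methods at a finite training budget. They also leave out rules with unbounded memory, including exponential averages.

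## APPENDIX GUIDE

Appendix A proves the same-batch results, and Appendix B proves Theorems 2–3. We use three standard facts.

**Analytic zeros.** A real-analytic function on a connected open set is identically zero or has a Lebesgue-null zero set.

**No trapping.** Let $E_K=\{x_k\in\mathcal U\text{ for all }k\ge K\}$. Suppose $\mathbb P(E_K\mid\mathcal F_K)\le1-p$ for some $p>0$ and all large $K$. Then $x_k\notin\mathcal U$ infinitely often, almost surely. Indeed, $E_{K_0}\subseteq E_K$ for $K\ge K_0$, and $\mathbb P(E_{K_0}\mid\mathcal F_K)\to\mathbf 1_{E_{K_0}}$ by Lévy's zero–one law.

**Almost supermartingales** (Robbins & Siegmund, 1971). Suppose that nonnegative adapted sequences satisfy
$$\mathbb E_kv_{k+1}\le v_k-\eta_kq_k+C\eta_k^2(1+v_k)$$
with admissible steps. Then $v_k$ converges and $\sum_k\eta_kq_k<\infty$, almost surely.

## A SAME-BATCH RULES

### A.1 GAUSSIAN SMOOTHING

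For vectors $u,v$ in a Euclidean space, let $u\odot v$ denote the symmetric operator $u\otimes v+v\otimes u$.

**Lemma A.1 (Smoothing identities).** *Under Assumption 1, $F$ is real-analytic in $(y,\Sigma)$ for $\Sigma\succ0$, and*
$$D_\Sigma F[u\odot v]=D_y^2F[u,v]. \tag{A.1}$$

*(a) Let $E$ be $F$ or one of its directional derivatives in $y$. If $E(y_0,\Sigma)=0$ for all $\Sigma$, then $E(y_0+y,\Sigma)=-E(y_0-y,\Sigma)$.*

*(b) If $F(\cdot,\Sigma)$ is odd, or is invariant under translations by a subspace, then $\Phi$ agrees almost everywhere with a map having the same property.*

*Proof.* The Gaussian density extends holomorphically in $(y,\Sigma)$ near each real parameter value, with locally uniform Gaussian decay. Polynomial growth therefore gives analyticity and permits differentiation under the integral. The density itself satisfies (A.1), which is Price's identity.

For (a), differentiate $E(y_0,\Sigma)=0$ repeatedly in $\Sigma$. By (A.1), all even-order $y$-derivatives vanish at $y_0$. The even part of $E(y_0+\cdot,\Sigma)$ is analytic with zero Taylor series, so it vanishes.

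For (b), Gaussian convolution commutes with reflection and translation. It is injective on functions of polynomial growth because the Gaussian's Fourier transform has no zeros. Each symmetry thus holds almost everywhere for $\Phi$. For a subspace of translations, Fubini's theorem gives an invariant representative. □

### A.2 STABILITY FORCES SCALAR WEIGHTS

**Lemma A.2.** *Suppose $G\mapsto\sum_iA_ig_i$ maps $V$ onto $\mathbb R^n$. Then either $A_i=w_iA$ for some $w\in\Delta_m$ and invertible $A$, or there are $H_i\succ0$ for which $\sum_iA_iH_i$ has eigenvalue $-1$.*

*Proof.* Suppose there are no such Hessians, and fix $x\ne0$. Whenever $\langle g,x\rangle>0$, the matrix
$$H=\frac{gg^\top}{\langle g,x\rangle}+I-\frac{xx^\top}{\|x\|^2}$$
is positive definite and satisfies $Hx=g$. Hence $-x$ is not in the convex cone
$$\Big\{\sum_iA_ig_i:\ \langle g_i,x\rangle>0\text{ for all }i\Big\}.$$
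This cone therefore lies in a halfspace $\{\langle p,\cdot\rangle\ge0\}$ with $p\ne0$.

Letting all but one $g_i$ tend to zero shows that $\langle A_i^\top p,g\rangle\ge0$ whenever $\langle g,x\rangle>0$. Thus $A_i^\top p=w_i(x)x$ with $w_i(x)\ge0$. By surjectivity these coefficients are not all zero. Rescale $p$ so that they sum to one.

With $A=\sum_iA_i$ we have $A^\top p=x$. Since $x$ was arbitrary, $A$ is invertible and
$$A_i^\top A^{-\top}x=w_i(x)x\qquad\text{for all }x\ne0.$$
A matrix for which every nonzero vector is an eigenvector is scalar. Hence $w_i$ is constant and $A_i=w_iA$. □

### A.3 SCALAR WEIGHTS DO NOT DEPEND ON THE COVARIANCE

In this subsection the rule ignores losses, so covariances act on $V$. For $w\ne0$, put
$$\pi_wG=Gw,\qquad K_w=\ker\pi_w,\qquad \mathcal T_w=\{S=S^*:\ \pi_wS\pi_w^*=0\}.$$
The space $\mathcal T_w$ is spanned by the operators $u\odot v$ with $u\in K_w$ and $v\in V$.

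**Lemma A.3 (Rigidity).** *Let $n\ge2$, and let $\Phi$ ignore losses and satisfy Assumptions 1–2. Suppose that for every $\Sigma\succ0$, the matrices $A_1(\Sigma),\dots,A_m(\Sigma)$ span a space of dimension at most one. Then there is a single $w\ne0$ such that $U(\Sigma)$ vanishes on $K_w$ for all $\Sigma\succ0$.*

*Proof.* Let $\Omega$ be the set where $U$ is onto. Its complement is the zero set of the nonzero analytic function $\det UU^*$, so $\Omega$ is open and dense. On $\Omega$ we can write
$$U[G]=AGw$$
with $A$ invertible, and then $\ker U=K_w$. Near any point of $\Omega$, normalize one nonzero coordinate of $w$ to equal one. This makes $A$ and $w$ analytic functions of $\Sigma$.

**Infinitesimal invariance.** Fix $\Sigma\in\Omega$, and let $T=D_G^3F(0,\Sigma)$. Write $\dot w(u,v)$ for the derivative of $w$ in direction $u\odot v$. Differentiating $U[G]=AGw$ and using (A.1) gives
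$$T[u,v,G]=AG\,\dot w(u,v)\qquad(G\in K_w). \tag{A.2}$$
Since $T$ is symmetric and $A$ is invertible,
$$G'\dot w(G,v)=G\,\dot w(G',v)\qquad(G,G'\in K_w,\ v\in V).$$
Take $G=ap^\top$ and $G'=a'q^\top$, where $p,q\perp w$ and $a,a'\in\mathbb R^n$ are linearly independent. Then
$$a'\langle q,\dot w(G,v)\rangle=a\langle p,\dot w(G',v)\rangle,$$
so both sides vanish. As $q\perp w$ is arbitrary, $\dot w(G,v)$ is parallel to $w$. The normalization makes it zero.

The matrices $ap^\top$ span $K_w$. Together with (A.2) and symmetry, this proves
$$D_\Sigma w[S]=0\quad(S\in\mathcal T_w),\qquad T[G,G',\cdot]=0\quad(G,G'\in K_w). \tag{A.3}$$

**Invariance along segments.** Fix $\Sigma\in\Omega$ with weight $w$, and let $S\in\mathcal T_w$ satisfy $\Sigma+S\succ0$. Let $\Pi_{w'}$ be the orthogonal projection onto $\mathcal T_{w'}$. It is smooth in $w'\ne0$.

Solve $\dot\Sigma_t=\Pi_{w(\Sigma_t)}S$ with $\Sigma_0=\Sigma$ for small $t$. By (A.3), $w(\Sigma_t)$ is constant. Consequently $\dot\Sigma_t=S$ and $\Sigma_t=\Sigma+tS$. So $U(\Sigma+tS)$ vanishes on $K_w$ for small $t$. Analyticity along the segment gives
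$$U(\Sigma+S)\big|_{K_w}=0. \tag{A.4}$$
Suppose also that $S$ is a linear combination of operators $G\odot G'$ with $G,G'\in K_w$. Then (A.1) and (A.3) give $\frac d{dt}U(\Sigma+tS)=0$ for small $t$. Again by analyticity,
$$U(\Sigma+S)=U(\Sigma). \tag{A.5}$$

**Two segments meet.** Let $\Sigma_1\preceq\Sigma_2$ belong to $\Omega$, with weights $w^1$ and $w^2$. Suppose the weights are not parallel. Choose $q$ with $\langle q,w^1\rangle=0$ and $\langle q,w^2\rangle=1$. Let $S$ be the covariance of the random matrix $\zeta q^\top$, where
$$\zeta\sim\mathcal N\big(0,\ \pi_{w^2}(\Sigma_2-\Sigma_1)\pi_{w^2}^*\big).$$
This random matrix lies in $K_{w^1}$, so (A.5) gives $U(\Sigma_1+S)=U(\Sigma_1)$.

By construction, $\Sigma_1+S-\Sigma_2\in\mathcal T_{w^2}$. Thus (A.4), applied at $\Sigma_2$, shows that $U(\Sigma_1+S)$ vanishes on $K_{w^2}$. We obtain $K_{w^2}\subseteq\ker U(\Sigma_1)=K_{w^1}$, which contradicts nonparallel weights.

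Any two points of $\Omega$ have a common upper bound in $\Omega$, because $\Omega$ is dense. All weights on $\Omega$ are therefore parallel. Continuity extends the conclusion to every $\Sigma\succ0$. □

### A.4 ESCAPE FROM A BIASED OR UNSTABLE OPTIMUM

**Lemma A.4.** *Let $x_{k+1}=x_k-\eta_kd_k$ with admissible steps. Suppose $d_k$ has conditional mean $h(x_k)$ and conditional covariance $\Gamma(x_k)$, where $h$ is $C^\infty$ and $\Gamma$ is continuous. Suppose $\mathbb E_k\|d_k\|^4$ is bounded for $x_k$ in bounded sets. Assume one of the following.*

*(a) $h(0)\ne0$.*

*(b) $h(0)=0$, $\Gamma(0)\succ0$, and $Dh(0)$ has an eigenvalue with negative real part.*

*Then there is a ball $\mathcal U$ about $0$, independent of $x_0$ and the steps, such that $x_k\notin\mathcal U$ infinitely often, almost surely.*

*Proof.* In case (a), choose $\mathcal U$ so that $\langle h(x),h(0)\rangle\ge\frac12\|h(0)\|^2$ on it. The martingale $\sum_k\eta_k(d_k-h(x_k))\mathbf 1_{\{x_k\in\mathcal U\}}$ is bounded in $L^2$ and converges. Staying in $\mathcal U$ would therefore force $\langle x_k,h(0)\rangle\to-\infty$, which is impossible.

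**An expanding coordinate.** In case (b), split $\mathbb R^n=E^u\oplus E^{cs}$ into spectral subspaces of $-Dh(0)$. Here $E^u\ne\{0\}$ corresponds to the eigenvalues with positive real part.

The center-stable manifold theorem (Kelley, 1967) provides a $C^2$ map $\theta$ from a neighborhood of $0$ in $E^{cs}$ to $E^u$. It satisfies $\theta(0)=0$ and $D\theta(0)=0$, and $h$ is tangent to its graph near $0$. After a cutoff,
$$z(x)=x^u-\theta(x^{cs})$$
is defined everywhere and has bounded second derivative.

The $C^1$ map $-Dz(x)h(x)$ vanishes on the graph near $0$. Integrating its derivative along $E^u$ gives
$$-Dz(x)h(x)=B(x)z(x),$$
where $B$ is continuous and $B(0)=-Dh(0)|_{E^u}$. Choose an inner product on $E^u$, with norm $|\cdot|$, in which $B(0)$ has positive definite symmetric part. On a small ball $\mathcal U$, we then have $\langle v,B(x)v\rangle\ge\lambda|v|^2$ for some $\lambda>0$. We also have $\Gamma(x)\succeq cI$, and $Dz(x)$ is uniformly surjective.

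Put $z_k=z(x_k)$ and $e_k=z_k/|z_k|$, using a fixed unit vector if $z_k=0$. For $x_k\in\mathcal U$, Taylor's formula gives
$$|z_{k+1}|\ge\langle e_k,z_{k+1}\rangle\ge(1+\lambda\eta_k)|z_k|+\eta_kZ_k-C\eta_k^2\|d_k\|^2, \tag{A.6}$$
where $Z_k=-\langle e_k,Dz(x_k)(d_k-h(x_k))\rangle$. For $x_k\notin\mathcal U$, let $Z_k$ be an independent random sign, included in the filtration. In both cases,
$$\mathbb E_kZ_k=0,\qquad \mathbb E_kZ_k^2\ge c,\qquad \mathbb E_kZ_k^4\le C.$$

**A uniform chance of escape.** Condition on $\mathcal F_K$, and define
$$\alpha=\sum_{k\ge K}\eta_k^2,\qquad X=\sum_{k\ge K}\eta_kZ_k,\qquad Q=C\sum_{k\ge K}\eta_k^2\|d_k\|^2\mathbf 1_{\{x_k\in\mathcal U\}},$$
with the constant from (A.6). Both random series converge almost surely.

If the iterates stay in $\mathcal U$ from time $K$, summing (A.6) gives $\sum_k\eta_k|z_k|<\infty$. Thus $\liminf_k|z_k|=0$. Summing (A.6) up to the times of such a subsequence gives $X\le Q$.

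On the other hand, $\mathbb EX=0$ and $c\alpha\le\mathbb EX^2\le C\alpha$. Burkholder's and Minkowski's inequalities give $\mathbb EX^4\le C\alpha^2$. By Hölder's inequality,
$$\mathbb EX_+=\tfrac12\mathbb E|X|\ge\frac{(\mathbb EX^2)^{3/2}}{2(\mathbb EX^4)^{1/2}}\ge c\sqrt\alpha.$$
The Paley–Zygmund inequality gives constants $c_1,p>0$, independent of $K$, with $\mathbb P(X\ge c_1\sqrt\alpha)\ge2p$.

Since $\mathbb EQ\le C\alpha$ and $\alpha\to0$, we have $\mathbb P(Q\ge c_1\sqrt\alpha)\le p$ for large $K$. Hence $X>Q$ with conditional probability at least $p$. The no-trapping fact finishes the proof. □

### A.5 PROOF OF THEOREM 1

On a Gaussian problem, the observation at $x$ is a nondegenerate Gaussian whose mean and covariance are polynomial in $x$. The regularity hypotheses of Lemma A.4 therefore hold, and
$$h(0)=F((b,0),\Sigma).$$

**Biased rules.** Suppose this analytic function of $(b,\Sigma)$ is not identically zero. By Fubini's theorem, for almost every $\Sigma$ it is nonzero for almost every $b$. Lemma A.4(a) gives alternative (ii) for all Hessians.

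If $\Phi$ ignores losses, $b$ is irrelevant. If $\Phi$ is not almost everywhere odd, Lemma A.1 shows that $F(0,\cdot)\not\equiv0$, so $b=0$ suffices.

**Unbiased rules.** Suppose instead that $F((b,0),\Sigma)\equiv0$. By Lemma A.1(a), $F(\cdot,\Sigma)$ is odd about every point $(b,0)$. Composing two such reflections shows that it is invariant under translations of the loss argument. By Lemma A.1(b), we may assume that $\Phi$ is odd and ignores losses.

We now work with covariances on $V$. A null set of these has a null preimage among covariances on $\mathcal Y$. The mean update satisfies
$$h(0)=0,\qquad Dh(0)=\sum_iA_i(\Sigma)H_i.$$
Let $\Omega$ be the full-measure set on which $U$ is onto. For $\Sigma\in\Omega$ we have $\Gamma(0)\succ0$. Otherwise $\langle p,\Phi\rangle$ would be almost everywhere constant for some $p\ne0$, giving $p^\top U=0$.

Let $\mathcal Z\subseteq\Omega$ be the set where $A_i=w_iA$ for some $w\in\Delta_m$. If $\mathcal Z$ is null, Lemmas A.2 and A.4(b) give alternative (ii) with $b=0$. An eigenvalue with negative real part persists under small changes of the Hessians, which supplies the open set.

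If $\mathcal Z$ is not null, consider the matrix whose rows are the vectorized $A_i(\Sigma)$. Its $2\times2$ minors are analytic and vanish on $\mathcal Z$, so they vanish identically. Lemma A.3 gives one vector $w$ with $U(\Sigma)|_{K_w}=0$ for all $\Sigma$. Comparing kernels at a point of $\mathcal Z$ lets us take $w\in\Delta_m$.

For $G\in K_w$, the function $D_GF(\cdot,\Sigma)[G]$ vanishes at $0$ for every $\Sigma$. It is odd by Lemma A.1(a). It is also even, because $F$ is odd. Hence it is zero, and $F$ is invariant under $K_w$. Lemma A.1(b) gives alternative (i). □

### A.6 CONSEQUENCES AND THE CONVERSE

**Lemma A.5 (A test for nondegeneracy).** *Under Assumption 1, suppose that*
$$\Phi(\ell,z\mathbf 1^\top+tG)\to\gamma(z)z\qquad\text{as }t\downarrow0$$
*for almost every $(\ell,z,G)$, where $\gamma(z)>0$. Then Assumption 2 holds.*

*Proof.* Take $\ell,z,G$ to be independent standard Gaussians. Let $\Sigma_t\succ0$ be the covariance of the displayed argument. Differentiating in the mean of $z$ and applying dominated convergence gives
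$$\sum_iA_i(\Sigma_t)=\mathbb E\big[\Phi(\ell,z\mathbf 1^\top+tG)z^\top\big]\longrightarrow\mathbb E[\gamma(z)zz^\top]\succ0.$$
Thus $U(\Sigma_t)$ is onto for small $t$. □

*Proof of Corollary 1.* Suppose $GW(\ell,G)=\phi(Gw)$ almost everywhere. Complete $w$ to a basis $w,q_2,\dots,q_m$, and use the coordinates $s=Gw$ and $s_j=Gq_j$. For almost every $s$, the vector $\phi(s)$ lies in $\operatorname{span}(s,s_2,\dots,s_m)$ for almost every $s_2,\dots,s_m$.

Since $n>m$, this forces $\phi(s)\in\mathbb Rs$. As $G$ has full column rank almost everywhere, $W\in\mathbb Rw$. The first claim now follows from Theorem 1.

For the second, let $a$ be the degree of homogeneity. Under covariance $\Sigma/N$, the process $\sqrt N x_k$ follows (2) with covariance $\Sigma$ and admissible steps $N^{(1-a)/2}\eta_k$. □

*Proof of Proposition 1.* Put $\bar\psi(s)=\mathbb E\psi(s+\sum_iw_i\xi_i)$ and $H_w=\sum_iw_iH_i$. The function $\bar\psi$ is even, convex and analytic. It is coercive, since $\bar\psi\ge\psi$ and a finite convex function with a unique minimizer is coercive. The mean update is $\nabla\bar\psi(H_wx)$.

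For $s\ne0$,
$$q(s):=\langle s,\nabla\bar\psi(s)\rangle\ge\bar\psi(s)-\bar\psi(0)>0.$$
Indeed, equality in the last step would make $\bar\psi$ constant on a segment, and then on a whole line by analyticity.

With $v_k=\frac12x_k^\top H_wx_k$, linear growth of $\phi$ gives
$$\mathbb E_kv_{k+1}\le v_k-\eta_kq(H_wx_k)+C\eta_k^2(1+v_k).$$
So $v_k$ converges and $\sum_k\eta_kq(H_wx_k)<\infty$. A positive limit would keep $q(H_wx_k)$ bounded away from zero, so the limit is zero. □

## B WEIGHTING RULES WITH MEMORY

Write $[y]$ for the point mass at $y$.

### B.1 UNBIASED RULES HAVE A DELAYED FORM

**Lemma B.1.** *Let $n>m$. If $D(P)=0$ for every finitely supported $P$ with mean zero, then Theorem 2(i) holds.*

*Proof.* **The mean update is a convex combination of mean gradients.** Let $P$ be finitely supported, with mean $\bar y$. The law
$$P_\delta=(1-\delta)P+\delta\big[-(1-\delta)\bar y/\delta\big]$$
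has mean zero. Call a draw from its second component an outlier.

In (5), an outlier in a current slot $s\le N$ contributes $-(1-\delta)J(P)w_{s,\delta}/N$. Here $w_{s,\delta}\in\Delta_m$ is the conditional mean of $W$ given that outlier. The other gradients are bounded, and the window contains an outlier with probability at most $M\delta$. They therefore contribute $D(P)+O(\delta)$.

Since $D(P_\delta)=0$, letting $\delta\downarrow0$ along a subsequence gives
$$D(P)\in J(P)\Delta_m. \tag{B.1}$$

**Its coefficients are polynomial.** Fix a finite set $S_0\subset\mathcal Y$ whose gradient matrices span $V$, and let $S\supseteq S_0$ be finite. As functions of the masses $p\in\mathbb R^S$, the map $D(p)$ is a homogeneous polynomial of degree $M$, and the entries of $J(p)$ are independent linear forms.

Consider the nonempty open set where $p>0$ and $J(p)$ has full column rank. By (B.1) and homogeneity, $D(p)=J(p)w(p)$ there, with $w(p)$ unique. For every set $R$ of $m$ rows,
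$$\det(J_R)\,w=\operatorname{adj}(J_R)D_R.$$
Since $n>m$, there are two distinct row sets $R$ and $R'$. They give the polynomial identity
$$\det(J_{R'})\operatorname{adj}(J_R)D_R=\det(J_R)\operatorname{adj}(J_{R'})D_{R'}.$$
The two determinants are irreducible and are not proportional. Hence $\det J_R$ divides each entry of $\operatorname{adj}(J_R)D_R$. Thus $w$ is a homogeneous polynomial of degree $M-1$, and $D=Jw$ identically. By (B.1) and continuity, $w(p)\in\Delta_m$ for every probability vector $p$.

Uniqueness makes these polynomials consistent as $S$ grows. Their coefficients define a symmetric kernel $\widetilde W$ on $\mathcal Y^{M-1}$ that satisfies (6). If $M=1$, it is a constant in $\Delta_m$ and we are done. Otherwise, with $d=M-1$, polarization gives
$$\widetilde W(y_1,\dots,y_d)=\frac1{d!}\sum_{I\subseteq\{1,\dots,d\}}(-1)^{d-|I|}\,w\Big(\sum_{i\in I}[y_i]\Big).$$
Each value of $w$ here has $\ell_1$-norm $|I|^d$, so $\widetilde W$ is bounded. It is also Borel. Indeed, $w(p)$ is the limit of $J^+D$ evaluated at $p+t[y_0]$ as $t\downarrow0$, where $J^+$ is the pseudoinverse and $y_0$ has a full-rank gradient matrix.

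**The kernel is normalized.** Let $\operatorname{Sym}$ denote averaging over permutations of the $M$ observations. Comparing coefficients in $D=Jw$ gives
$$\operatorname{Sym}\Big[\Big(\frac1N\sum_{s\le N}G_s\Big)W\Big]=\frac1M\sum_{s=1}^MG_s\widetilde W(Y_{-s}), \tag{B.2}$$
where $Y_{-s}$ omits observation $s$.

Set $Y_1=(0,tG)$ with $G$ of full column rank, divide by $t$, and let $t\to\infty$. The left side is $Gw_t/M+O(1/t)$ with $w_t\in\Delta_m$. By boundedness of $\widetilde W$, the right side is $G\widetilde W(Y_{-1})/M+O(1/t)$. Hence $\widetilde W(Y_{-1})\in\Delta_m$. □

The statement after Theorem 2 follows by comparing the coefficients of the gradients in (B.2).

### B.2 FINITE-SUPPORT ORACLES AND AN EXIT BOUND

Fix a basis $a_1,\dots,a_d$ of $\mathcal Y$, a finitely supported law $P$ with mean $\bar y$, and parameters $\delta\in(0,1)$ and $\Lambda>0$. Let $z_j(x)$ be the coordinates of $(y(x)-(1-\delta)\bar y)/\delta$. Define
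$$P_x=(1-\delta)P+\delta\sum_{j=1}^d\sum_{\pm}\Big(\frac1{2d}\pm\frac{z_j(x)}{2\Lambda}\Big)[\pm\Lambda a_j]. \tag{B.3}$$
Wherever all $|z_j(x)|\le\Lambda/(2d)$, this is a probability law with mean $y(x)$. Its support is fixed, and each point $\pm\Lambda a_j$ has mass at least $\delta/(4d)$.

We use such laws on a compact convex set $\mathcal U$ and return exact observations outside it. The resulting oracle is bounded and unbiased.

**Lemma B.2 (Exit bound).** *Suppose (B.3) is a probability law on $\mathcal U$, and the oracle uses it on $\mathcal V\subseteq\mathcal U$. Let $s$ be a linear functional with*
$$-s(D(P_x))\ge3\rho>0\qquad(x\in\mathcal V).$$
*There is $R$ with the following property. For all large $K$, let $\tau$ be the first time $k\ge K$ with $x_k\notin\mathcal V$. With probability at least $1/2$ given $\mathcal F_K$,*
$$s(x_k)\ge s(x_K)-R\eta_K+\rho\sum_{j=K}^{k-1}\eta_j\qquad\text{for all }K\le k\le\tau. \tag{B.4}$$
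*On this event, $\tau<\infty$.*

*Proof.* Extend the probabilities in (B.3) to Lipschitz functions on $\mathbb R^n$ by projecting onto $\mathcal U$. Use this extended law from time $K$, which does not change the path up to $\tau$. The increments $X_j=-s(\bar G_jw_j)$ are bounded in absolute value by a constant $B$, and each step moves the iterate by $O(\eta_K)$.

For $j\ge K+L$, condition on $\mathcal F_{j-L}$. The window's law is within total variation $O(\eta_K)$ of $M$ independent draws from the law at $x_{j-L}$. For large $K$, it follows that
$$\mu_j:=\mathbb E[X_j\mid\mathcal F_{j-L}]\ge2\rho\qquad\text{whenever }j-L<\tau.$$

Along each residue class modulo $L+1$, the terms $\eta_j(\mu_j-X_j)$ are martingale differences bounded by $2B\eta_j$. By Hoeffding's lemma,
$$\exp\Big(\lambda\sum_j\eta_j(\mu_j-X_j)-2\lambda^2B^2\sum_j\eta_j^2\Big)$$
is a supermartingale along that class. Take $\lambda=\rho/(2B^2\eta_K)$. Ville's maximal inequality shows that, with probability at least $1-e^{-\rho t/(2B^2)}$, all partial sums in the class satisfy
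$$\sum_j\eta_j(\mu_j-X_j)\le\rho\sum_j\eta_j+t\eta_K.$$

Choose $t$ so that $(L+1)e^{-\rho t/(2B^2)}\le1/2$. Adding the classes and the first $L$ steps proves (B.4) with $R=L(B+\rho)+(L+1)t$. Since $\mathcal U$ is bounded and $\sum_j\eta_j=\infty$, the exit time is finite. □

### B.3 PROOFS OF THEOREMS 2 AND 3

*Proof of Theorem 2.* If (i) is false, Lemma B.1 gives a centered, finitely supported $P$ with $D(P)\ne0$. Take $f_i=\frac12\|x\|^2$ and use (B.3) with $\Lambda=1$.

The mean update is continuous in the masses on a fixed support. Hence $D(P_0)\ne0$ for small $\delta$. Fix such a $\delta$, and put $s(x)=-\langle D(P_0),x\rangle$. On a small closed ball $\mathcal U$ about zero, (B.3) is valid and $-s(D(P_x))$ is bounded below by a positive constant. Lemma B.2 with $\mathcal V=\mathcal U$ and the no-trapping fact give (ii).

For the converse, suppose the aligned objectives are $\mu$-strongly convex, and put $v_k=\|x_k-x_\star\|^2$. A delayed weight is $\mathcal F_k$-measurable. As in Lemma A.3 of Anonymous (2026), the update is then conditionally unbiased, so
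$$\mathbb E_kv_{k+1}\le v_k-2\mu\eta_kv_k+C\eta_k^2(1+v_k).$$
Thus $v_k\to0$ almost surely. □

*Proof of Theorem 3.* Theorem 2(ii) already implies alternative (ii) here. We may therefore assume $D(P)=J(P)\bar w(P)$, where $\bar w(P)=\mathbb E_P\widetilde W$. If $\bar w$ is constant, (i) holds.

Otherwise, choose $P^+$ and $P^-$ with different mean weights. Distinct points of $\Delta_m$ are linearly independent. After rescaling, there are $c\in\mathbb R^m$ and $\rho>0$ with
$$\|c\|_\infty\le\varepsilon/3,\qquad \langle c,\bar w(P^\pm)\rangle=\pm5\rho.$$

**The objectives.** Put $u=e_1+e_2$ and $H=\operatorname{diag}(1,2,1,\dots,1)$, and define
$$f_i(x)=\tfrac12(x-c_iu)^\top H(x-c_iu).$$
The minimizers are within $\varepsilon$ of each other, and $\mathcal P$ is a segment in $\mathbb Ru$. Write $x^{(j)}$ for the coordinates of $x$, and let $s(x)=2x^{(2)}-3x^{(1)}$. Direct calculation gives, for every $w\in\Delta_m$,
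$$-s(J(x)w)=\langle c,w\rangle+s(x)+6\big(x^{(1)}-x^{(2)}\big). \tag{B.5}$$
On $\mathcal U=\{x:\operatorname{dist}(x,\mathcal P)\le\rho/9\}$, the last term has absolute value at most $\rho$.

**The oracle.** Use (B.3) with base law $P^+$ on $\mathcal V^+=\mathcal U\cap\{s\ge0\}$, and with base law $P^-$ on $\mathcal V^-=\mathcal U\cap\{s<0\}$. Choose the first basis vector to be $a_1=(0,e\mathbf 1^\top)$, where $s(e)=1$. Choose $\delta$ with $2M\delta\|c\|_\infty\le\rho$. Then choose $\Lambda$ so that both laws satisfy $|z_j|\le\Lambda/(2d)$ on $\mathcal U$.

Since $\widetilde W$ is normalized, $\|\bar w(P_x)-\bar w(P^\pm)\|_1\le2M\delta$ on $\mathcal V^\pm$. Equation (B.5) gives
$$-s(D(P_x))\ge3\rho\ \text{ on }\mathcal V^+,\qquad s(D(P_x))\ge3\rho\ \text{ on }\mathcal V^-.$$
Let $R$ be a constant from Lemma B.2 that is valid on both regions.

**Escape.** Suppose $x_K\in\mathcal V^+$. The other case is symmetric. Fix an integer $R'>R/\Lambda$.

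With probability at least $(\delta/(4d))^{NR'}$, either the iterate leaves $\mathcal U$ within $R'$ steps or the next $R'$ batches consist entirely of $-\Lambda a_1$. Such a batch raises $s$ by exactly $\Lambda\eta_k$, whatever the weights are. If no exit has occurred by $K'=K+R'$, then $s(x_{K'})>R\eta_{K'}$.

Apply Lemma B.2 from time $K'$. With conditional probability at least $1/2$, the iterate leaves $\mathcal V^+$ while $s$ is still positive, so it leaves $\mathcal U$. The chance of exit is thus bounded below at all late times. The no-trapping fact gives failure with $r=\rho/9$.

For the converse, the inequality in the proof of Theorem 2 applies to constant weights, with $x_\star$ replaced by the minimizer of $\sum_iw_if_i$. That point belongs to $\mathcal P$. □

**Step-dependent selectors.** The proof of Lemma B.2 allows $W$ to depend on $k$, provided its mean-update bound is uniform in $k$. DUNAMOO maximizes $2\langle\ell,w\rangle-\eta_{k+1}\|Gw\|^2$ over $\Delta_m$ and applies the result one iteration later. At the point masses $P^+=[(e_1,0)]$ and $P^-=[(e_2,0)]$, it selects $e_1$ and $e_2$ for every $k$. The same construction therefore proves Theorem 3(ii) for DUNAMOO at any fixed batch size.
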